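# The Maximum Principle for Volterra Equations with Singular Memory

Claude

*Autonomous unpublished manuscript*

**On self-similar and generic lag distributions under state constraints**

## Introduction

An investment or an advertising campaign takes effect with a lag. If the measure $\kappa$ describes how the effect is distributed over the lags $r$, the state obeys an equation of the form

$$x(t)=a+\int_{[0,t]}\varphi\big(t,t-r,x(t-r),u(t-r)\big)\,d\kappa(r).\tag{1}$$

For Lebesgue measure this is the controlled Volterra equation of Tauchnitz's monograph [18, Chapter 5], and Pontryagin's maximum principle holds for an arbitrary control set. For a Dirac measure it is a difference equation, for which the principle fails without convexity [4]. Between these cases lie the singular continuous measures, such as the Cantor measure. We ask for which $\kappa$ the maximum principle is true.

The question is suggested by the proof in [18], which rests on the multiple needle variations of Ioffe and Tikhomirov [9]. These use nested sets $M(\alpha)$ that carry, up to a small error, the fraction $\alpha$ of the effect of a control at all times simultaneously. In [18, Appendix E.6] they are constructed for Volterra equations. For singular $\kappa$ it is not clear that such sets exist, or that they are needed.

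We consider bounded controls and data that are measurable in the inner time, with finitely many equality constraints and with pointwise state constraints. The multipliers of the latter are in general finitely additive. The results are as follows.

1. The maximum principle holds for all such problems if and only if $\kappa$ admits the Ioffe–Tikhomirov sets. Equivalently, every bounded set carries a function $h=\pm1$ for which $\|\kappa*h\|_\infty$ is arbitrarily small (Theorem 2.2).
2. This is the case for absolutely continuous measures, for all atomless self-similar measures and for all atomless infinite convolutions of discrete measures (Theorem 3.2).
3. It is not the case for a generic atomless measure, for a generic measure with $\hat\kappa(\xi)=o(|\xi|^{-1/2})$, or for a generic $C^1$ image of the Cantor measure (Theorem 4.1). The principle then fails at a global minimum of a problem with measurable data. In the first of these three classes it also fails at a strong local minimum of a problem with smooth autonomous data.
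4. Without state constraints, the only obstruction is an atom of $\kappa$. The same is true for continuous data and piecewise continuous controls (Theorem 1.3, Example 2.1).

Thus the principle holds for Cantor distributed lags, but an arbitrarily small $C^1$ distortion of the lags can destroy it.

Necessary conditions for regular Volterra equations go back to Vinokurov [19]. State constraints are treated in [3, 5, 18]. Lin and Yong [14] admit weakly singular kernels, and Moon [15] combines these with state constraints. In all of these works the lag distribution is absolutely continuous. General delay measures occur inside differential equations, for example in [7], but there they are integrated once more in time. We know of no earlier maximum principle for (1) with singular continuous $\kappa$.

The condition in result 1 says that convolution with $\kappa$ is a narrow operator on $L_\infty$ in the sense of Plichko and Popov [16, 17]; see [13] for the peculiarities of $L_\infty$. Our use of the Lovász local lemma follows Bernshteyn's uniform ergodic theorems [2]. The category arguments follow the method of Kaufman [10] and Körner [12]. The idea behind them, that a very small set can hide a prescribed part of a measure, is modelled on Falconer's sets with prescribed projections [6].

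Section 1 contains the maximum principle and Section 2 its converse. Sections 3 and 4 decide the condition for the classes named above. The needle variations are constructed in the appendix.

## Important notation

A *lag measure* is a finite nonnegative Borel measure $\kappa\neq0$ with compact support in $[0,\infty)$ and $\kappa(\{0\})=0$. We put $R=\max\operatorname{supp}\kappa$.

| Symbol | Meaning |
|---|---|
| $\lvert A\rvert$, $\chi_A$, $\#D$ | Lebesgue measure, indicator function, cardinality |
| $\lVert\kappa\rVert$, $\kappa_E$, $\check\kappa$ | total variation, restriction to $E$, reflection at $0$ |
| $\hat\kappa(\xi)$ | $\int e^{-2\pi i\xi r}\,d\kappa(r)$ |
| $\sigma_D$ | uniform probability measure on a finite set $D$ |
| $\lVert\cdot\rVert_\infty$ | essential supremum norm |

A *sign on $A$* is a Borel function $h$ with $|h|=\chi_A$. Functions on $I=[0,T]$ are extended by zero. For a bounded Borel function $y(t,s)$ on $I\times I$ we write

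$$(\mathcal Ky)(t)=\int_{[0,t]}y(t,t-r)\,d\kappa(r).$$

By Fubini's theorem, changing $y$ for $s$ in a null set changes $\mathcal Ky$ only on a null set. We call $y$ a *kernel* if it is continuous in $t$, uniformly in $s$. "Generic" means outside a meagre set.

## 1 Control of Volterra equations with a lag measure

### 1.1 The statement of the problem

For $i=0,\dots,q$ let

$$J_i(a,x,u)=S_i(a)+\int_0^Tf_i\big(t,x(t),u(t)\big)\,dt.$$

We consider the problem

$$J_0(a,x,u)\to\inf,\qquad J_1(a,x,u)=\dots=J_q(a,x,u)=0,\tag{1.1}$$

$$x=a+\mathcal K\varphi(x,u),\qquad u(t)\in U\subseteq\mathbb R^m,\tag{1.2}$$

$$g_j\big(t,x(t)\big)\le0\quad\text{for almost all }t\in I,\quad j=1,\dots,l.\tag{1.3}$$

Here $a\in\mathbb R^n$, $x\in L_\infty(I,\mathbb R^n)$, the control $u$ is bounded and Borel, and $U\ne\emptyset$ is arbitrary. The symbol $\varphi(x,u)$ stands for $\varphi(t,s,x(s),u(s))$, so the equation in (1.2) is (1).

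The map $S=(S_0,\dots,S_q)$ is continuously differentiable. The maps $\varphi(t,s,x,u)$, $f(s,x,u)$, $g(s,x)$ are differentiable in $x$. They and their $x$-derivatives are Borel. On bounded sets they are bounded, and uniformly continuous in the variables other than $s$, uniformly in $s$. We speak of *continuous data* if they are continuous in $s$ as well.

An admissible process $(a_*,x_*,u_*)$ is a *strong local minimum* if it minimizes $J_0$ among the admissible processes with $|a-a_*|+\|x-x_*\|_\infty<\varepsilon$, for some $\varepsilon>0$.

For Lebesgue measure on $I$, a terminal condition can be brought into this form. One adds a constant state $b$, imposes the condition on $b$, and requires $b=a+\int_0^T\varphi(T,s,x,u)\,ds$.

**Definition 1.1.** A lag measure $\kappa$ is *narrow* if for every bounded Borel set $A\subset\mathbb R$ and every $\varepsilon>0$ there is a sign $h$ on $A$ with $\|\kappa*h\|_\infty\le\varepsilon$.

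### 1.2 The Pontryagin maximum principle

Derivatives are evaluated along $(a_*,x_*,u_*)$. Put $\mathcal Az=\mathcal K[\varphi_x(t,s)z(s)]$. For $p\in L_\infty(I,\mathbb R^n)^*$ and $\lambda\in\mathbb R^{1+q}$ the Pontryagin functional is

$$H(u)=\big\langle p,\mathcal K\varphi(x_*,u)\big\rangle-\int_0^T\lambda^Tf\big(t,x_*(t),u(t)\big)\,dt.$$

**Definition 1.2.** The process *satisfies the maximum principle* if there are $p$, a vector $\lambda$ with $\lambda_0\ge0$, and nonnegative $\mu_1,\dots,\mu_l\in L_\infty(I)^*$, with $(\lambda,\mu)\ne0$, such that the following hold:

(a) the adjoint equation

$$\langle p,z\rangle=\langle p,\mathcal Az\rangle-\int_0^T\lambda^Tf_xz\,dt-\sum_j\langle\mu_j,g_{j,x}z\rangle\quad\text{for all }z\in L_\infty(I,\mathbb R^n);$$

(b) the transversality condition $\langle p,b\rangle=\lambda^TS'(a_*)b$ for all constant functions $b$;

(c) the maximum condition $H(u_*)\ge H(u)$ for all controls $u$;

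(d) the complementary slackness conditions $\langle\mu_j,g_j(\cdot,x_*)\rangle=0$.

**Theorem 1.3 (Pontryagin maximum principle).** *A strong local minimum of (1.1)–(1.3) satisfies the maximum principle in each of the following cases:*

*(I) $\kappa$ is narrow;*

*(II) $\kappa$ is atomless and there are no state constraints;*

*(III) $\kappa$ is atomless, the data are continuous and $u_*$ is piecewise continuous. In this case (c) is asserted for piecewise continuous $u$.*

**Remark 1.4.** In case (II) the adjoint $p$ is a bounded function, because $\mathrm{Id}-\mathcal A$ is invertible on $L_1$. Fubini's theorem and a countable dense subset of $U$ then turn (c) into a pointwise condition: for almost all $s$, the value $u_*(s)$ maximizes

$$v\mapsto\int_{[0,T-s]}p(s+r)^T\varphi\big(s+r,s,x_*(s),v\big)\,d\kappa(r)-\lambda^Tf\big(s,x_*(s),v\big).$$

In case (III), and also for $d\kappa=k\,dr$ with continuous data, $\mathcal A$ preserves continuity and the functions in (c) and (d) are continuous. Restriction to $C(I)$ then makes $p$ and $\mu_j$ Borel measures. They stay nontrivial because $\|\mu_j\|=\langle\mu_j,1\rangle$. For $k=1$ one recovers the Pontryagin function of [18, Section 5.2]. $\square$

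### 1.3 The proof of the necessary optimality conditions

Let $\mathcal U$ be the class of controls occurring in (c). Let $Y=L_1$ in case (II) and $Y=L_\infty$ otherwise.

**The state equation.** Fix a bounded set of control values and cut $\varphi$ off for $|x|\ge\|x_*\|_\infty+1$. Then $\varphi$ is bounded and Lipschitz in $x$. Since $\int e^{-\beta r}d\kappa(r)\to0$ as $\beta\to\infty$, the right side of (1.2) is a contraction in $L_1$ and in $L_\infty$ with weight $e^{-\beta t}$, for large $\beta$. So (1.2) is uniquely solvable, and in both norms

$$\|x-x'\|\le C\big(|a-a'|+\|\kappa*\chi_{\{u\ne u'\}}\|\big).\tag{1.4}$$

For the same reason $\mathrm{Id}-\mathcal A$ is invertible on both spaces.

In case (III), for continuous $x$, the kernel $\varphi(x,u_*)$ is a uniform limit of finite sums $\sum c_k(t)\chi_{B_k}(s)$ with continuous $c_k$ and intervals $B_k$. Each $\kappa*\chi_{B_k}$ is continuous. Hence the iteration preserves continuity, and $x_*$ is continuous.

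**The first variation.** Write $\Delta_u\varphi=\varphi(x_*,u)-\varphi(x_*,u_*)$, and define $\Delta_uf$ likewise. For $b\in\mathbb R^n$ and $u\in\mathcal U$ put

$$z=(\mathrm{Id}-\mathcal A)^{-1}(b+\mathcal K\Delta_u\varphi),\qquad c=S'(a_*)b+\int_0^T(f_xz+\Delta_uf)\,dt,\qquad \Gamma_j=g_j(\cdot,x_*)+g_{j,x}z.$$

Split $c=(c_0,c')\in\mathbb R\times\mathbb R^q$. Let $\mathcal C$ be the convex hull of all points $(c_0,c',\Gamma)$ obtained in this way. Let $\mathcal C^-$ be the part of $\mathcal C$ where $c_0<0$ and $\operatorname{ess\,sup}\Gamma_j<0$ for all $j$. We show below:

$$0\text{ is not an interior point of }\{c':(c_0,c',\Gamma)\in\mathcal C^-\}\subseteq\mathbb R^q.\tag{1.5}$$

For $q=0$ this means $\mathcal C^-=\emptyset$.

**The multipliers.** If $\mathcal C^-=\emptyset$, separate the points $(c_0,\Gamma)$ from the open negative cone. Otherwise (1.5) gives $\lambda'\ne0$ with $\lambda'^Tc'\ge0$ on $\mathcal C^-$. Then the points $(c_0,\lambda'^Tc',\Gamma)$ coming from $\mathcal C$ miss the open negative cone, and we separate these. In both cases we obtain $(\lambda,\mu)\ne0$ with $\lambda_0\ge0$, $\mu_j\ge0$ and

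$$\lambda^Tc+\sum_j\langle\mu_j,\Gamma_j\rangle\ge0\quad\text{on }\mathcal C.$$

The choice $b=0$, $u=u_*$ gives (d). Equation (a) determines $p$, because $\mathrm{Id}-\mathcal A$ is invertible. The inequality now reads

$$\lambda^TS'(a_*)b-\langle p,b\rangle+H(u_*)-H(u)\ge0,$$

which gives (b) and (c).

**The needle variations.** Suppose that (1.5) fails. Then some simplex with vertices in the set (1.5) contains a closed ball $\mathbb B$ around $0$. So there are pairs $(b_1,u_1),\dots,(b_d,u_d)$, a number $\gamma>0$ and continuous convex weights $\omega_i(w)$, $w\in\mathbb B$, whose convex combinations $z_w,c_w,\Gamma_w$ satisfy

$$c'_w=w,\qquad c_{w,0}\le-\gamma,\qquad\Gamma_{w,j}\le-\gamma.$$

For a Borel map $\theta:I\to[0,1]$ and an interval $Q\subseteq[0,1]$ put

$$e_Q=(\chi_Q\circ\theta-|Q|)\chi_I.$$

Let $\alpha>0$ be small. Lemma A.2 in case (I), and Lemma A.3 in cases (II) and (III), give a map $\theta$ with null level sets such that, for all $Q$ and $i$,

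$$\|\mathcal Ke_Q\|_\infty,\quad\Big|\int e_Q\Big|,\quad\|\mathcal K[e_Q\Delta_{u_i}\varphi]\|_Y,\quad\Big|\int e_Q\Delta_{u_i}f\Big|\ \le\ \alpha^2.\tag{1.6}$$

Divide $[0,\alpha)$ into consecutive intervals $Q_i(w)$ of lengths $\alpha\omega_i(w)$. Let $u_w=u_i$ where $\theta\in Q_i(w)$, and $u_w=u_*$ outside $M=\{\theta<\alpha\}$. Let $a_w=a_*+\alpha\sum\omega_i(w)b_i$, and let $x_w$ be the corresponding state. All estimates below are uniform in $w$.

By (1.6), both $\|\kappa*\chi_M\|_\infty$ and $|M|$ are $O(\alpha)$. Thus $\|x_w-x_*\|_\infty=O(\alpha)$ by (1.4), and the cut-off is inactive. We have

$$\varphi(x_w,u_w)-\varphi(x_*,u_*)=\varphi_x\,(x_w-x_*)+\Delta_{u_w}\varphi+\rho,\qquad|\rho|\le o(\alpha)+C\alpha\chi_M,$$

so $\|\mathcal K\rho\|_\infty=o(\alpha)$. By (1.6),

$$\mathcal K\Delta_{u_w}\varphi=\alpha\sum_i\omega_i(w)\mathcal K\Delta_{u_i}\varphi+O(\alpha^2)\quad\text{in }Y.$$

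Therefore $x_w=x_*+\alpha z_w+o(\alpha)$ in $Y$. The same expansion of $f$ gives

$$J(a_w,x_w,u_w)=J(a_*,x_*,u_*)+\alpha c_w+o(\alpha).$$

If there are state constraints, then $Y=L_\infty$ and

$$g_j(\cdot,x_w)=(1-\alpha)g_j(\cdot,x_*)+\alpha\Gamma_{w,j}+o(\alpha)\le0.$$

By (1.4) in $L_1$, the value of $J$ depends continuously on $w$. For small $\alpha$ the map $w\mapsto w-\alpha^{-1}(J_1,\dots,J_q)$ sends $\mathbb B$ into itself. Brouwer's theorem, used here as in [8], gives a fixed point. The corresponding process is admissible and has smaller cost. This contradiction proves (1.5). $\blacksquare$

## 2 The limits of the maximum principle

### 2.1 Lag measures with an atom

**Example 2.1.** Let $\kappa(\{r_0\})=2\beta>0$. Choose $\ell>0$ so that the remaining mass of $\kappa$ in $[r_0-\ell,r_0+\ell]$ is at most $\beta$. For $y$ supported in $[0,\ell]$, the triangle inequality in $L_2([r_0,r_0+\ell])$ gives $\|\kappa*y\|_2\ge\beta\|y\|_2$ on that interval.

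Take a smooth $\psi\ne0$ supported in $[0,\ell]$, let $T=r_0+\ell$, and consider

$$\int_0^T(x^2-\beta^2\psi^2u^2)\,dt\to\inf,\qquad x=a+\kappa*(\psi u),\qquad J_1=a=0,\qquad u\in\{-1,0,1\}.$$

The zero process is a global minimum. Conditions (a) and (b) give $p=0$ and $\lambda_1=0$. Hence $\lambda_0>0$, and $u\equiv1$ violates (c). So atoms cannot be admitted in cases (II) and (III). $\square$

### 2.2 Problems with state constraints

**Theorem 2.2.** *For a lag measure $\kappa$ the following are equivalent.*

*(a) For every horizon and all data as in Section 1.1, every strong local minimum satisfies the maximum principle.*

*(b) The same holds for every global minimum.*

*(c) $\kappa$ is narrow.*

*(d) For every horizon, every vector-valued kernel $y$ and every $\delta>0$ there are increasing Borel sets $M(\alpha)\subseteq I$, $0\le\alpha\le1$, with $|M(\alpha)|=\alpha T$ and*

$$\big\|\mathcal K\big[(\chi_{M(\alpha)}-\chi_{M(\alpha')})\,y\big]-(\alpha-\alpha')\mathcal Ky\big\|_\infty\le\delta|\alpha-\alpha'|.$$

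**Lemma 2.3.** *If $\kappa$ is not narrow, there are a bounded Borel set $B$ with $|B|>0$ and a number $c>0$ such that*

$$\|\kappa*h\|_\infty\ge c\|h\|_1\quad\text{for every sign }h\text{ on a Borel subset of }B.\tag{2.1}$$

**Proof.** Let $A$ and $\varepsilon$ violate Definition 1.1, and put $c=\varepsilon/|A|$. Choose a maximal family of signs $h_k$ on disjoint subsets of $A$ with $\|\kappa*h_k\|_\infty<c\|h_k\|_1$. The family is countable, and its sum $h$ satisfies $\|\kappa*h\|_\infty\le\varepsilon$. So the uncovered part $B$ of $A$ has positive measure. By maximality it satisfies (2.1). $\blacksquare$

**Proof of Theorem 2.2.** Lemma A.2 shows (c)⇒(d), with $M(\alpha)=\{\theta<\alpha\}$. For (d)⇒(c), translate $A$ into some $[0,L]$ and take $T=L+R$ and $y=\chi_A(s)$. The required sign is $(2\chi_{M(1/2)}-1)\chi_A$. Theorem 1.3 shows (c)⇒(a), and (a)⇒(b) is clear.

For (b)⇒(c), suppose that $\kappa$ is not narrow. Take $B$ and $c$ from Lemma 2.3, with $B\subseteq[0,L]$ after a translation, and let $T=L+R+1$. We consider two stocks with initial reserves $a_1,a_2$. Transfers between them are possible at the times in $B$ and earn a fee:

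$$a_1+a_2-c\int_0^T\chi_Bu^2\,dt\to\inf,\qquad u\in\{-1,0,1\},$$

$$x_1=a_1+\kappa*(\chi_Bu)\ge0,\qquad x_2=a_2-\kappa*(\chi_Bu)\ge0.$$

The convolution vanishes on $(T-1,T]$. So the constraints give $a_1,a_2\ge0$ and

$$a_1+a_2\ge\|\kappa*(\chi_Bu)\|_\infty\ge c\int_0^T\chi_Bu^2\,dt.$$

Thus the zero process is a global minimum.

The adjoint equation gives $p=(\mu_1,\mu_2)$, and transversality gives $\|\mu_1\|=\|\mu_2\|=\lambda_0$. Hence $\lambda_0>0$. For the constant controls $\pm1$ we find

$$H(1)+H(-1)=2\lambda_0c|B|>0=2H(0),$$

which contradicts the maximum condition. $\blacksquare$

## 3 Self-similar lag measures

### 3.1 Sufficient conditions for narrowness

**Definition 3.1.** A finite nonnegative measure $\kappa$ on $\mathbb R$ is *repetitive* if for every $\varepsilon>0$ there are finite sets $D_1,\dots,D_m$ and finite nonnegative measures $\kappa_i$ with

$$\Big\|\kappa-\sum_i\kappa_i*\sigma_{D_i}\Big\|\le\varepsilon,\qquad\sum_ie^{-\varepsilon\,\#D_i}\le\varepsilon.\tag{3.1}$$

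A representation that works for one $\varepsilon$ works for all larger ones. It follows that the class is closed under sums, norm limits and convolution with finite nonnegative measures.

A probability measure is *self-similar* if $\kappa=\sum_{i=1}^sp_i(F_i)_*\kappa$ with weights $p_i>0$ and maps $F_i(r)=\rho_ir+b_i$, where $0<|\rho_i|<1$. No separation condition is imposed.

**Theorem 3.2.**

*(a) Every repetitive lag measure is narrow.*

*(b) A lag measure that is absolutely continuous with respect to a narrow one is narrow.*

*(c) The following measures are repetitive: absolutely continuous measures, atomless laws of convergent sums of independent discrete random variables, and self-similar measures other than Dirac measures.*

In particular, the maximum principle holds under state constraints for the Cantor measure, and for every Bernoulli convolution translated into $[0,\infty)$.

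### 3.2 The proof of the sufficient conditions

**Lemma 3.3.** *Let $0<\eta<1$, and suppose $\sum_ie^{-\varepsilon\#D_i}\le\varepsilon\le\eta^4/128$. Then every finite set $V\subset\mathbb R$ carries a sign $h$ with $|(\sigma_{D_i}*h)(t)|\le\eta$ for all $i$ and all $t$.*

**Proof.** Put $N_i=\#D_i$ and $\beta=\eta^2/8$, so that $\varepsilon\le\beta^2/2$. Choose the values of $h$ on $V$ independently and uniformly. By Hoeffding's inequality, the event $|(\sigma_{D_i}*h)(t)|>\eta$ has probability at most $2e^{-4\beta N_i}$. Only finitely many of these events are nonempty. An event with index $i$ shares variables with at most $N_iN_j$ events with index $j$.

By the Lovász local lemma [1, Lemma 5.1.1], all events can be avoided if there are $x_i\in[0,1)$ with

$$2e^{-4\beta N_i}\le x_i\prod_j(1-x_j)^{N_iN_j}.$$

Take $x_i=e^{-2\beta N_i}\le\frac12$. Then

$$\sum_jN_jx_j\le\beta^{-1}\sum_je^{-\beta N_j}\le\beta/2.$$

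Since $1-x_j\ge e^{-2x_j}$, the right side of the required inequality is at least $e^{-3\beta N_i}$. This suffices, because $e^{-\beta N_i}\le\varepsilon\le\frac12$. $\blacksquare$

**Lemma 3.4.** *Under the assumptions of Lemma 3.3, every bounded Borel set $A$ has a Borel subset $A'$ with $|A'|\ge|A|/2$ that carries a sign $h$ with $|\sigma_{D_i}*h|\le\eta$ everywhere, for all $i$.*

**Proof.** Let $\Delta=\bigcup_i(D_i-D_i)$. Call two points adjacent if their difference lies in $\Delta$. We find a set $A'$ whose connected components are finite.

The group generated by $\Delta$ has a basis $\gamma_1,\dots,\gamma_k$, which is independent over $\mathbb Q$. By Kronecker's theorem, the vectors $\xi(\gamma_1,\dots,\gamma_k)+n$ with $\xi\in\mathbb R$, $n\in\mathbb Z^k$ are dense in $\mathbb R^k$. Choose $k$ short, linearly independent vectors of this form as the rows of a matrix.

This matrix defines an injective homomorphism $\Lambda$ of the group onto a lattice in $\mathbb R^k$. For some $\xi_1,\dots,\xi_k$ it satisfies $\Lambda(\gamma)_j\equiv\xi_j\gamma\pmod 1$. If the rows are short enough, then $|\Lambda(\gamma)|_\infty\le\delta:=1/(4k)$ on $\Delta$.

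For $c\in[0,1]^k$ let $\Xi(s)$ be the vector of fractional parts of $\xi_js+c_j$, and put

$$A'=\{s\in A:\Xi(s)\in(\delta,1-\delta)^k\}.$$

The mean of $|A'|$ over $c$ is $(1-2\delta)^k|A|\ge|A|/2$. Fix $c$ with $|A'|\ge|A|/2$.

For $s\in A'$ and $\gamma\in\Delta$ we have $\Xi(s+\gamma)=\Xi(s)+\Lambda(\gamma)$. Hence the component of $s$ in $A'$ lies in $s+\Gamma_0$, where $\Gamma_0=\Lambda^{-1}((-1,1)^k)$ is finite. Up to translation, only finitely many components occur. Choose a sign from Lemma 3.3 for each shape and use it on all components of that shape.

The resulting function is Borel, since the component of $s$ is determined by which points of $s+\Gamma_0$ lie in $A'$. Each set $t-D_i$ meets at most one component, so the bound persists. $\blacksquare$

**Proof of Theorem 3.2.** (a) Suppose that $\kappa$ is not narrow, and take $B$ and $c$ from Lemma 2.3. Apply Lemma 3.4 to $B$ and to a representation (3.1) with $\varepsilon=\eta^4/128$. This gives

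$$c|B|/2\le\varepsilon+\eta(\|\kappa\|+\varepsilon),$$

which is false for small $\eta$.

(b) Let $\kappa'\ll\kappa$ with $\kappa$ narrow, and let $A\subseteq[0,L]$. Approximate $\kappa'$ in norm by $\psi\kappa$ with continuous $\psi$. Apply Theorem 2.2(d) with $T=L+R$ to the kernel $\psi(t-s)\chi_A(s)$. The sign $h=(2\chi_{M(1/2)}-1)\chi_A$ satisfies $\|\kappa'*h\|_\infty\le\delta+\|\kappa'-\psi\kappa\|$.

(c) If $\kappa$ is absolutely continuous, take $m=1$, $\kappa_1=\kappa$ and a set $D_1$ of many points close to $0$.

For the other two classes, suppose that

$$\kappa=\sum_{i=1}^m\kappa_i*\sigma_i\tag{3.2}$$

with probability measures $\kappa_i$ and discrete measures $\sigma_i$ whose atoms are at most $\beta$. Order the atoms of one $\sigma_i$ as $\pi_1\ge\pi_2\ge\dots$, and let $D_k$ consist of the first $k$ locations. Then

$$\sigma_i=\sum_kk(\pi_k-\pi_{k+1})\,\sigma_{D_k}.$$

Choose $k_0\le C_\varepsilon\log(2m)$ with $m\sum_{k\ge k_0}e^{-\varepsilon k}\le\varepsilon$. Discard the terms with $k<k_0$, whose total mass over all $i$ is at most $mk_0\beta$. Discard also a small tail of each series. This shows that $\kappa$ is repetitive whenever $\beta m\log(2m)$ can be made arbitrarily small in (3.2).

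For a sum of independent discrete variables, take $m=1$ and let $\sigma_1$ be the law of a partial sum. These laws converge weakly to an atomless measure, so their largest atoms tend to zero.

For a self-similar measure, iterate the defining relation $n$ times and group the compositions $F_w$ by their contraction ratio. This gives (3.2) with $m\le(n+1)^s$, where the $\kappa_i$ are dilates of $\kappa$. An atom of $\sigma_i$ is the probability that the random composition $F_w$ equals a given affine map.

The support $K$ of $\kappa$ has at least two points. So, for some $n_0$, two compositions of length $n_0$ have disjoint images of $K$. Let $p_*>0$ be the smaller of their probabilities. Conditioning on successive blocks of length $n_0$, we see that any given point lies in $F_w(K)$ with probability at most $(1-p_*)^{\lfloor n/n_0\rfloor}$. This also bounds $\beta$. Hence $\beta m\log(2m)\to0$. $\blacksquare$

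## 4 Generic lag measures

### 4.1 The failure of the maximum principle

We use three Baire spaces.

- $\mathcal M$ consists of the atomless probability measures on $[0,1]$, with the weak topology. It is a $G_\delta$ subset of a compact metric space.
- $\mathcal F\subset\mathcal M$ consists of those with $\hat\kappa(\xi)=o(|\xi|^{-1/2})$, with the complete metric $\sup_\xi(1+|\xi|)^{1/2}|\hat\kappa(\xi)-\hat\kappa'(\xi)|$.
- $\mathcal X$ is the open subset of $C^1([0,1])$ of maps $F$ into $(0,1)$ with $F'>0$.

Let $\kappa_C$ be the middle-thirds Cantor measure.

**Theorem 4.1.** *Let $\kappa$ be (a) generic in $\mathcal M$, or (b) generic in $\mathcal F$, or (c) equal to $F_*\kappa_C$ with $F$ generic in $\mathcal X$. Then for every $\eta>0$ there is an open set $G\subset\mathbb R$ with $|G|<\eta$ such that*

$$\|\kappa*y\|_\infty\ge\tfrac14\big\|\kappa*|y|\big\|_\infty\quad\text{for all bounded Borel }y\text{ vanishing on }G.\tag{4.1}$$

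*In case (a) one can choose $G$ together with an open set $W$ such that $|W|<\eta$ and $\kappa*\chi_W>\frac13-\eta$ on $G$.*

Outside $G$, therefore, oscillation produces almost no cancellation. For $y$ supported in $[0,1]\setminus G$, inequality (4.1) gives $\|\kappa*y\|_\infty\ge\|y\|_1/8$. So $\kappa$ is not narrow, and by Theorem 2.2 the maximum principle fails. In case (a), no irregularity of the data is needed.

**Example 4.2.** Take $\kappa$, $G$ and $W$ from case (a) with $\eta=1/12$. Let $\Psi:\mathbb R\to[0,1]$ be smooth and positive exactly on $(4/5,\infty)$. With $T=5$ and $(v,w)\in\{-1,0,1\}\times\{0,1\}$, consider

$$a_1+a_2-\frac1{16}\int_0^5\Psi(x_3)v^2\,dt\to\inf,$$

$$x_1=a_1+\kappa*(\Psi(x_3)v)\ge0,\qquad x_2=a_2-\kappa*(\Psi(x_3)v)\ge0,\qquad x_3=a_3+\kappa*w.$$

Let $a_*=0$, $v_*=0$ and $w_*=\chi_{[0,2]\setminus W}$. Then $x_{3*}<3/4$ on $G$, and $x_{3*}=0$ on $(3,5]$.

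If an admissible process has $\|x-x_*\|_\infty<1/20$, then $y=\Psi(x_3)v$ vanishes almost everywhere on $G\cup(3,5]$. So $\kappa*|y|$ is supported in $[0,4]$, and (4.1) gives

$$a_1+a_2\ge\|\kappa*y\|_\infty\ge\|y\|_1/16.$$

Hence our process is a strong local minimum.

Since $\int_1^2x_{3*}\,dt\ge1-|W|>4/5$, we have $\int\Psi(x_{3*})\,dt>0$. The derivatives $\varphi_x$ and $f_x$ vanish along the process. As in the proof of Theorem 2.2, it follows that $p=(\mu_1,\mu_2,0)$ and $\lambda_0>0$. One of the two controls $(\pm1,w_*)$ then violates the maximum condition. $\square$

### 4.2 The proof of the generic failure

Let $\mathcal D$ be the set of finite unions of dyadic intervals in $[0,1]$, and write $E^c=[0,1]\setminus E$. Let $\tau_\delta$ be the triangular probability density on $[-\delta,\delta]$. Let $\mathcal T$ be the countable set of functions $\tau_\delta(\cdot-t)$ with rational $t$ and $\delta$.

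For $E\in\mathcal D$, $\psi\in\mathcal T$ and $\eta>0$, we say that $\kappa\in\mathcal M$ has *property $P(E,\psi,\eta)$* if there are a continuous probability density $\zeta$ with compact support and a finite union $G$ of bounded open intervals such that

$$|G|<\eta,\qquad\int_{\mathbb R\setminus G}\big|\check\kappa*\zeta-\check\kappa_E*\psi\big|\,ds<\eta.$$

*Property $P^+(E,\psi,\eta)$* requires in addition a finite union $W$ of bounded open intervals with $|W|<\eta$ and $\inf_G\kappa*\chi_W>\kappa(E^c)-\eta$.

Both properties are open in $\mathcal M$. Indeed, weak convergence to an atomless measure implies uniform convergence of the distribution functions and weak convergence of the restrictions to $E$.

**Lemma 4.3.** *If $\kappa$ has property $P$ for all triples, then (4.1) holds with arbitrarily small $G$. If it has $P^+$ for all triples, the last assertion of Theorem 4.1 holds as well.*

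**Proof.** Consider all $(E,\psi,k)$ with $\kappa(E)<2/3$ and $k\in\mathbb N$. Give them positive tolerances $\eta_{E,\psi,k}$ whose sum is less than $\eta$. Let $G$ and $W$ be the unions of the corresponding sets. The assertion about $W$ is then immediate.

Let $y$ vanish on $G$. Since $\int\psi\,(\kappa_E*y)=\int y\,(\check\kappa_E*\psi)$, property $P$ gives

$$\Big|\int\psi\,(\kappa_E*y)\Big|\le\Big|\int\zeta\,(\kappa*y)\Big|+\eta_{E,\psi,k}\sup|y|\le\|\kappa*y\|_\infty+\eta_{E,\psi,k}\sup|y|.$$

Let $k\to\infty$ and take the supremum over $\psi$. We get $\|\kappa_E*y\|_\infty\le\|\kappa*y\|_\infty$ whenever $\kappa(E)<2/3$.

Every set in $\mathcal D$ splits into two such sets. Hence, for almost all $t$,

$$\Big|\int_Ey(t-r)\,d\kappa(r)\Big|\le2\|\kappa*y\|_\infty$$

holds for all $E\in\mathcal D$, and by approximation for all Borel sets $E$. Taking $E=\{r:y(t-r)>0\}$ and its complement gives (4.1). $\blacksquare$

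The next lemma uses random translates in the manner of Wyner's covering argument [20].

**Lemma 4.4.** *Let $\kappa\in\mathcal M$ and $E\in\mathcal D$. Suppose that for every $\varepsilon\in(0,1)$ there are a continuous probability density $\zeta_0$ on $[-\varepsilon,\varepsilon]$, a finite union $G_0$ of bounded open intervals and a number $L\ge1$ with*

$$\check\kappa_{E^c}*\zeta_0=0\text{ outside }G_0,\qquad\int(\check\kappa_E*\zeta_0-L)^+\le\varepsilon,\qquad L|G_0|\le\varepsilon.$$

*Then $P(E,\psi,\eta)$ holds for all $\psi$ and $\eta$.*

**Proof.** Put $v=\check\kappa_E*\zeta_0$, $v_0=\min(v,L)$ and $N=\lceil L/\sqrt\varepsilon\rceil$. Let $\nu$ be the empirical measure of $N$ independent points $t_i$ with density $\psi$. Then

$$\mathbb E\,\|\nu*v_0-\psi*v_0\|_2^2\le\|v_0\|_2^2/N\le L/N\le\sqrt\varepsilon.$$

All supports lie in a bounded interval depending only on $\psi$. So some realization satisfies $\|\nu*v-\psi*v\|_1\le2\varepsilon+C\varepsilon^{1/4}$.

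Take $\zeta=\nu*\zeta_0$ and $G=\bigcup_i(t_i+G_0)$. Then $|G|\le2\sqrt\varepsilon$, and $\check\kappa*\zeta=\nu*v$ outside $G$. Finally,

$$\|\psi*v-\check\kappa_E*\psi\|_1\le\|\psi*\zeta_0-\psi\|_1,$$

which tends to zero with $\varepsilon$. $\blacksquare$

**Proof of Theorem 4.1.** The natural maps from $\mathcal F$ and $\mathcal X$ into $\mathcal M$ are continuous. By Baire's theorem and Lemma 4.3, it suffices to fix $(E,\psi,\eta)$ and prove density: of $P^+$ in case (a), and of $P$ in cases (b) and (c).

**Case (a).** Every element of $\mathcal M$ is a weak limit of probability measures

$$k\,dr+\sum_{r\in Z}m_r\delta_r,$$

where $k$ is integrable and vanishes off $E$, and $Z$ is a finite subset of the interior of $E^c$. By continuity of translation in $L_1$, there is a probability measure $\nu$ with finite support $Z'$ such that $\|\nu*\check k-\psi*\check k\|_1<\eta/2$.

Replace each $\delta_r$ by the density $\tau_\delta(\cdot-r)$, and take $\zeta=\nu*\tau_\delta$. Let $G$ be the open $2\delta$-neighbourhood of $Z'-Z$, and let $W$ be the open $3\delta$-neighbourhood of $Z'-Z-Z$. Outside $G$ we have $\check\kappa*\zeta=\nu*\check k*\tau_\delta$. On $G$ we have $\kappa*\chi_W\ge\kappa(E^c)$. So $P^+$ holds for all small $\delta$.

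**Case (b).** A weakly convergent sequence converges in $\mathcal F$ if its Fourier transforms have a common majorant that is $o(|\xi|^{-1/2})$. We apply this three times. First we shrink the support affinely into $(0,1)$. Then we mollify. Finally we multiply by smooth cut-offs of uniformly bounded variation that vanish near the boundary of $E$, and normalize. This shows that smooth densities $k_1+k_2$ are dense in $\mathcal F$, where $k_1$ and $k_2$ are supported in the interiors of $E$ and $E^c$ respectively.

By the theorem of Ivašev-Musatov (see [11]), there is a probability measure $\omega$ on $\mathbb R/\mathbb Z$ whose support is a Lebesgue null set and which satisfies $\hat\omega(n)=o(|n|^{-1/2})$. Let $\omega_N$ be the average of its translates by $0,1/N,\dots,(N-1)/N$, regarded as a periodic measure on $\mathbb R$. Then

$$(1+|\xi|)^{1/2}\big|\widehat{k_2\omega_N}(\xi)-\hat k_2(\xi)\big|\le\sum_{|n|\ge N}(1+|n|)^{1/2}|\hat\omega(n)|\,(1+|\xi-n|)^{1/2}|\hat k_2(\xi-n)|.$$

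Since $\hat k_2$ decreases rapidly, the right side tends to zero as $|\xi|\to\infty$. It also tends to zero uniformly in $\xi$ as $N\to\infty$. So the normalized measures $k_1\,dr+k_2\omega_N$ lie in $\mathcal F$ and converge to $(k_1+k_2)\,dr$.

Each of these measures has a bounded density on $E$, and its restriction to $E^c$ has compact support of measure zero. Lemma 4.4 applies with $\zeta_0=\tau_\delta$, a fixed $L$, and the open $\delta$-neighbourhood of $-\operatorname{supp}\kappa_{E^c}$ as $G_0$.

**Case (c).** Let $K$ be the Cantor set and $\beta=\log2/\log3$. After a small translation, $F(K)$ misses the boundary of $E$. After a further small $C^1$ perturbation, for some large $n_0$, the map $F$ is affine on each of the $2^{n_0}$ construction intervals of level $n_0$ and sends it into $E$ or into $E^c$. Thus

$$\kappa=2^{-n_0}\sum_\iota\kappa_\iota,$$

where $\kappa_\iota$ is the image of $\kappa_C$ under a map $r\mapsto b_\iota+s_\iota r$. The slopes can still be perturbed independently.

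For the pieces in $E^c$, choose $s_\iota$ rational, with a common denominator $N$. For the pieces in $E$, choose $s_\iota$ so that

$$\kappa_C(K+\gamma/s_\iota)=0\quad\text{for all rational }\gamma\ne0.\tag{4.2}$$

Almost every slope has this property, because $\int\kappa_C(K+t)\,dt=|K|=0$.

We now verify the assumptions of Lemma 4.4. Put

$$D=\{j/(N3^n):j\in\mathbb Z,\ 0\le j\le\varepsilon3^n/2\},\qquad\zeta_0=\sigma_D*\tau_\delta,$$

with $\delta\le\min(3^{-n},\varepsilon/2)$. The constants $C$ below do not depend on $n$, $\delta$ or $\varepsilon$.

For a piece in $E^c$, use $K\subset3^{-n}\{0,\dots,3^n-1\}+3^{-n}K$. Since $s_\iota\in N^{-1}\mathbb Z$, the set $D-s_\iota K$ is covered by at most $C3^n$ translates of $-s_\iota3^{-n}K$. The $\delta$-neighbourhood of each translate has measure at most $C2^{-n}\delta^{1-\beta}$. So we may choose $G_0$ with

$$|G_0|\le C\,3^n2^{-n}\delta^{1-\beta}.$$

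For a piece in $E$, the function $\check\kappa_\iota*\zeta_0$ is the average of the translates of $\check\kappa_\iota*\tau_\delta$ by the points of $D$. Each translate is bounded by $C\delta^{\beta-1}$. By (4.2), each translate of $\check\kappa_\iota$ gives no mass to the compact supports of the others. So, for fixed $n$, the mass on the overlaps tends to zero as $\delta\to0$. With $L=C\delta^{\beta-1}/\#D$ we obtain

$$\int(\check\kappa_E*\zeta_0-L)^+\to0\quad\text{as }\delta\to0.$$

Since $\#D\ge\varepsilon3^n/2$, we have $L|G_0|\le C2^{-n}/\varepsilon$. Choose $n$ large and then $\delta$ small. Lemma 4.4 now applies. $\blacksquare$

### 4.3 The classification of the lag measures

The following table records whether the maximum principle holds for all problems of the given kind.

| Lag measure | Cases (II) and (III) of Theorem 1.3 | General problem |
|---|---|---|
| with an atom | fails | fails |
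| absolutely continuous, or atomless and self-similar | holds | holds |
| generic as in Theorem 4.1 | holds | fails |

The Fourier exponent $1/2$ is sharp. Decay of order $|\xi|^{-\gamma}$ with $\gamma>1/2$ gives a density in $L_2$, and hence narrowness. Decay of order $o(|\xi|^{-1/2})$ does not suffice.

Compactness is not the deciding property either. For $\kappa\in\mathcal F$, convolution is a compact operator on $L_2(I)$, yet the principle generically fails. For the Cantor measure, whose Fourier transform does not tend to zero, the principle holds.

We do not claim that every narrow measure is repetitive. We also do not know whether continuous data can produce a failure in cases (b) and (c) of Theorem 4.1.

## Appendix A: Multiple needle variations

### A.1 The construction of the carrier families

**Lemma A.1.** *If $\kappa$ is narrow, the sign in Definition 1.1 can be chosen with $\int h=0$.*

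**Proof.** A sign $h$ splits $A$ into two sets with indicators $(\chi_A\pm h)/2$. By repeated splitting we obtain a finite partition $A=\bigcup A_k$ with $\|\kappa*\chi_{A_k}\|_\infty\le\varepsilon/2$. Let $A_1$ have the largest measure.

On the other sets choose signs $h_k$ with $\sum\|\kappa*h_k\|_\infty\le\varepsilon/2$. Reversing them successively where necessary, we achieve $|\sum_{k>1}\int h_k|\le|A_1|$. Any sign on $A_1$ that cancels this sum completes the construction. $\blacksquare$

**Lemma A.2.** *Let $\kappa$ be narrow, let $y$ be a vector-valued kernel, let $w(s)$ be a bounded vector-valued Borel function, and let $\delta>0$. There is a Borel map $\theta:I\to[0,1]$ with $|\{\theta\in Q\}|=|Q|T$ such that, for all intervals $Q\subseteq[0,1]$,*

$$\|\mathcal K[e_Qy]\|_\infty\le\delta|Q|,\qquad\Big|\int e_Qw\Big|\le\delta|Q|.$$

**Proof.** We first treat a single Borel set $A$, using the tree construction that is standard for narrow operators [17]. Let $\delta'>0$ and $A_\emptyset=A$. For a binary word $\iota$ of length $n$, use Lemma A.1 to split $A_\iota$ into $A_{\iota0}$ and $A_{\iota1}$ of equal measure, so that $h_\iota=\chi_{A_{\iota0}}-\chi_{A_{\iota1}}$ satisfies

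$$\|\kappa*h_\iota\|_\infty\le\delta'4^{-n}/2.$$

Let $\theta(s)$ be the number whose binary digits form the address of $s$. Then $\theta$ is uniformly distributed on $A$. If $\iota|k$ denotes the first $k$ letters of $\iota$, we have

$$2^n\chi_{A_\iota}-\chi_A=\sum_{k<n}\pm2^kh_{\iota|k}.$$

Hence

$$\|\kappa*(e_Q\chi_A)\|_\infty\le\delta'|Q|\tag{A.1}$$

for dyadic intervals $Q$. By countable additivity, (A.1) holds for all intervals.

Now let $\eta>0$. By the uniform continuity of $y$ in $t$, there is a finite Borel partition $I=A_1\cup\dots\cup A_m$ such that $w$, and every function $y(t,\cdot)$, oscillates by at most $\eta$ on each $A_k$. Define $\theta$ on each $A_k$ as above. Replace $y(t,s)$ by $y(t,s_k)$ for $s\in A_k$, with a fixed $s_k\in A_k$. From (A.1) and $|e_Q|\le e_Q+2|Q|\chi_I$ we get

$$\|\mathcal K[e_Qy]\|_\infty\le\big(m\delta'\sup|y|+\eta m\delta'+2\eta\|\kappa\|\big)|Q|.$$

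Since $e_Q$ has mean zero on each $A_k$, we also have $|\int e_Qw|\le2\eta T|Q|$. Choose first $\eta$ and then $\delta'$ small. $\blacksquare$

### A.2 Periodic needle variations

**Lemma A.3.** *Let $\kappa$ be atomless. There is a sequence of integers $N\to\infty$ such that, with $\theta(s)$ the fractional part of $Ns$, the following hold uniformly in the interval $Q$:*

*(a) $\|\mathcal K[e_Qy]\|_\infty\to0$ if $y$ is a uniform limit of finite sums $\sum c_k(t)\chi_{B_k}(s)$, with bounded Borel $c_k$ and intervals $B_k$;*

*(b) $\|\mathcal K[e_Qy]\|_1\to0$ for every kernel $y$;*

*(c) $\int e_Qw\to0$ for every $w\in L_1(I)$.*

**Proof.** By Wiener's theorem, the means of $|\hat\kappa_E(N)|^2$ over $1\le N\le L$ tend to zero as $L\to\infty$, for every interval $E$. The same follows for $|\hat\kappa_E(kN)|^2$ with fixed $k\ne0$. A diagonal choice gives a sequence along which $\hat\kappa_E(kN)\to0$ for all integers $k\ne0$ and all intervals $E$ with rational endpoints.

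The image of $\kappa_E$ under $r\mapsto Nr\bmod1$ then converges weakly to $\kappa(E)$ times Lebesgue measure. Since the limit is atomless, the convergence is uniform on arcs.

For an interval $B\subseteq I$ we have

$$\kappa*(e_Q\chi_B)(t)=\int_{t-B}\big(\chi_Q(N(t-r)\bmod1)-|Q|\big)\,d\kappa(r).$$

The condition $N(t-r)\bmod1\in Q$ places $Nr$ in an arc of length $|Q|$. Partition the support of $\kappa$ by finitely many rational intervals of mass at most $\eta$. Up to mass $2\eta$, the set $t-B$ is a union of some of them. So the integral tends to zero uniformly in $t$ and $Q$. This proves (a).

A kernel is a uniform limit of sums $\sum\chi_{I_k}(t)y(t_k,s)$. Each $y(t_k,\cdot)$ is an $L_1$-limit of step functions, and convolution with $\kappa$ is bounded on $L_1$. So (b) follows from (a).

Assertion (c) holds for step functions by periodicity, and hence for all $w$ by density. $\blacksquare$
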